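# How Many Orderings Establish Causal Independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Breese (1994) characterized causal independence by requiring a chain-shaped belief network for each of the $n!$ orderings of $n$ causes. We ask how many orderings must be checked before the rest follow. We consider exact representations in which the effect and the intermediate nodes have $k$ states. For the temporal definition and $2\le k\le n$, a family of orderings is enough if and only if it is $k$-suitable in the sense of Dushnik. The minimum number is therefore two for a binary effect and $\Theta(\log\log n)$ for each fixed $k\ge3$. For nested decompositions of a function, two orderings are enough if $n\ge4$ and the two-argument functions share an identity element. Without the identity, the minimum is exactly $\binom nk$ when $k\ge8$ and $n\ge2k$. For probabilistic chains with hidden intermediate nodes, $k\ge3$ and $n\ge2$, no ordering can be omitted. Given any ordering, we construct a strictly positive table, with $k+1$ states per cause, that has a chain in every ordering but that one.

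## 1 Introduction

When an effect in a belief network has many causes, it is convenient to introduce the causes one at a time, so that one large probability table becomes a chain of small ones. Heckerman (1993) used such chains in his temporal treatment of causal independence. Heckerman and Breese (1994) then distinguished interactions that decompose in one ordering of the causes from those that decompose in all orderings. The second property lets an inference algorithm rearrange the chain freely. Both their network form of the temporal definition and their main theorem quantify over all $n!$ orderings.

There is reason to expect that a few orderings would do. Ashenhurst (1959) showed that overlapping decompositions of a Boolean function through single bits force further decompositions, and Gorman (1968) proved a similar result for utility functions. Florido-Llinàs et al. (2024) showed that one well-chosen reordering forces a simple structure on translation-invariant or injective matrix product states. These results restrict either the intermediate variable or the form of the chain. We know of no earlier determination of the number of orderings needed for general $k$-state chains.

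In this paper, we show that the number depends sharply on what the intermediate nodes mean. Fix $k\ge3$. If these nodes represent the effect at earlier times, the number grows as $\log\log n$. If they are hidden and deterministic, it grows polynomially, with degree between $k-1$ and $k$. If they are hidden and probabilistic, it equals $n!$, and it is at least $(n-k+1)!$ even for binary causes.

## 2 Chain Representations of Causal Independence

We number the causes $1,\dots,n$. Cause $j$ has a finite set of states $X_j$, which includes a *distinguished* state $*$. The effect has a set $E$ of $k\ge2$ states. A *table* $P$ assigns to each configuration $c=(c_1,\dots,c_n)$ a distribution $P(c)$ on $E$, written as a row vector. We call a binary cause *off* in its distinguished state and *on* otherwise.

Let $\sigma$ be an ordering whose $i$th cause is $\sigma i$. Its *prefixes* are the sets $\{\sigma1,\dots,\sigma i\}$. A *chain for $P$ along $\sigma$* consists of a distribution $\pi$ on $E$ and $k\times k$ stochastic matrices $K_{j,a}$, for $a\in X_j$, such that

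$$P(c)=\pi K_{\sigma1,c_{\sigma1}}\cdots K_{\sigma n,c_{\sigma n}}\qquad\text{for all }c. \tag{1}$$

Chains along different orderings may use unrelated matrices. We consider three kinds of chain.

1. **Temporal chains** have $K_{j,*}=I$ for all $j$. The $i$th intermediate node is then distributed as the effect when only the first $i$ causes may have left their distinguished states. These are the networks in Figure 2 of Heckerman and Breese (1994). As in that figure, we consider only transitions out of distinguished states.

2. **Deterministic chains** have all entries of $\pi$ and of the $K_{j,a}$ in $\{0,1\}$. When the arguments range over $E$, these are the nested decompositions in Equation 10 of that paper. We treat separately the further requirement that the nested functions share an identity element.

3. **Hidden chains** are subject only to Equation 1.

Forms of causal independence with and without distinguished states are discussed by Heckerman and Breese (1996). We use no equivalence between the forms.

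A nonempty family $\Pi$ of orderings is a *test set* for a kind of chain if every table that has such a chain along each ordering in $\Pi$ has one along all $n!$ orderings. Here $n$ and $k$ are fixed, and the finite sets $X_j$ are arbitrary unless we say otherwise.

## 3 Orderings for the Temporal Definition

For a set $S$ of causes, let $\mathcal C(S)$ be the set of configurations in which all causes outside $S$ are distinguished. Let $c[j=a]$ denote $c$ with cause $j$ set to $a$. For $j\notin S$, we say that $(j,a)$ *can follow* $S$ if there is a stochastic matrix $K$ such that

$$P(c[j=a])=P(c)K\qquad\text{for all }c\in\mathcal C(S).$$

This property passes to subsets of $S$. A temporal chain along $\sigma$ exists if and only if every $(j,a)$ can follow the set of predecessors of $j$ in $\sigma$. Consequently, $n$ orderings with different last elements form a test set.

Far fewer orderings are usually enough. A family is *$k$-suitable* if, for every cause $j$ and every set of $k-1$ other causes, some ordering in the family places $j$ after that whole set (Dushnik, 1950; Spencer, 1971).

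**Theorem 1** *Let $2\le k\le n$. A family of orderings is a test set for temporal chains if and only if it is $k$-suitable. The condition is necessary even for deterministic tables with binary causes.*

The proof uses two families of subspaces. Fix $(j,a)$, and for $j\notin S$ put

$$V(S)=\operatorname{span}\{P(c):c\in\mathcal C(S)\},$$

$$W(S)=\operatorname{span}\{(P(c),P(c[j=a])):c\in\mathcal C(S)\}.$$

Whether $(j,a)$ can follow $S$ depends only on $W(S)$. If it can, then $W(S)$ is the graph of a linear map on $V(S)$, so

$$\dim W(S)=\dim V(S)\le k. \tag{2}$$

Call $A$ an *obstruction* if $(j,a)$ can follow every proper subset of $A$ but cannot follow $A$.

**Lemma 1** *Suppose that $P$ has a temporal chain along $\sigma$ and that $A$ is an obstruction. List $A$ as $s_1,\dots,s_r$ in the order given by $\sigma$, and let $A_i=\{s_1,\dots,s_i\}$. Then*

$$W(A_0)\subsetneq W(A_1)\subsetneq\cdots\subsetneq W(A_r).$$

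*In particular, $r\le k$.*

**Proof:** For $s\in A$ and $b\in X_s$, use the matrices of the chain to define the linear map

$$L_{s,b}(x,y)=\begin{cases}(xK_{s,b},\;yK_{s,b})&\text{if $j$ precedes $s$,}\\ (xK_{s,b},\;xK_{s,b}K_{j,a})&\text{if $s$ precedes $j$.}\end{cases}$$

If all members of $S\subseteq A$ precede $s$, this map sends the generator of $W(S)$ for $c$ to the generator for $c[s=b]$. Hence

$$W(S\cup\{s\})=\sum_{b\in X_s}L_{s,b}\,W(S). \tag{3}$$

Suppose that $W(A_i)=W(A_{i-1})$. Applying Equation 3 to $s_{i+1},\dots,s_r$ in turn gives $W(A)=W(A\setminus\{s_i\})$, which is impossible for an obstruction. Thus all inclusions are strict. Since $\dim W(\emptyset)=1$, Equation 2 gives $r\le\dim W(A_{r-1})\le k$. $\square$

Lemma 1 leaves one case that a $k$-suitable family does not directly exclude, namely an obstruction of size exactly $k$. We exclude it by showing that its matrices must commute.

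**Proof of Theorem 1:** For necessity, suppose that $|A|=k-1$, $j\notin A$, and no ordering in $\Pi$ places $j$ after all of $A$. Let the causes be binary, and let $E=\mathbb Z_{k-1}\cup\{\star\}$. The effect is $\star$ if $j$ is on and all of $A$ is off. Otherwise, it is the number of causes in $A$ that are on, modulo $k-1$.

Consider the temporal chain that starts at $0$ and uses the following maps for causes that are on. A cause in $A$ adds $1$, treating $\star$ as $0$. Cause $j$ sends $0$ to $\star$ and fixes the other states. The remaining causes do nothing. In an ordering from $\Pi$, at most $k-2$ members of $A$ precede $j$. Cause $j$ therefore finds the state $0$ exactly when none of them is on, and the chain is correct.

On the other hand, $(j,\text{on})$ cannot follow $A$. With $j$ off, the effect is $0$ both when all of $A$ is off and when all of $A$ is on. Turning $j$ on gives $\star$ in the first case and $0$ in the second. Thus $\Pi$ is not a test set.

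For sufficiency, let $\Pi$ be $k$-suitable, and let $P$ have a temporal chain along each ordering in $\Pi$. If some other ordering has none, then some $(j,a)$ has an obstruction $A$. Suitability gives $|A|\ge k$. Applying Lemma 1 to any ordering in $\Pi$, and using Equation 2, we obtain $|A|=k$ and

$$\dim W(A_i)=i+1\quad(i<k),\qquad \dim W(A)\ge k+1. \tag{4}$$

We derive a contradiction in four steps.

*Step 1: reduction to binary causes.* For each $i$, Equation 3 provides a nondistinguished state $b_i$ with $L_{s_i,b_i}W(A_{i-1})\not\subseteq W(A_{i-1})$. Delete all states of $s_i$ other than $*$ and $b_i$. For $i<k$, the dimension rises by exactly one at step $i$, so by induction $W(A_i)$ is unchanged. The space $W(A)$ still has dimension at least $k+1$. Deleting states preserves chains and preserves the ability to follow a set, so $A$ remains an obstruction.

Let $T=A\cup\{j\}$. Hold the causes outside $T$ at $*$, and restrict $j$ to the states $*$ and $a$. For $S\subseteq T$, write $P_S$ for the distribution of the effect when exactly the causes in $S$ are on.

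*Step 2: every member of $A$ can come last.* Let $s\in A$. Some ordering in $\Pi$ places $j$ after $A\setminus\{s\}$. That ordering must place $s$ after $j$, since $(j,a)$ cannot follow $A$. Hence there is a stochastic matrix $K_s$ with

$$P_{S\cup\{s\}}=P_SK_s\qquad\text{for all }S\subseteq T\setminus\{s\}. \tag{5}$$

The restricted table therefore has a temporal chain along every ordering of $T$ that begins with $j$. Equation 4 now holds for every listing of $A$. Together with Equation 2, it gives

$$\dim V(S)=|S|+1\qquad\text{for all }S\subsetneq A. \tag{6}$$

*Step 3: the matrices $K_s$ commute.* Fix distinct $s,t\in A$, and let $H=V(A\setminus\{s,t\})$. Equations 5 and 6 give

$$vK_sK_t=vK_tK_s\quad(v\in H),\qquad H+HK_s=H+HK_t=\mathbb R^k. \tag{7}$$

The space $V(\{s,t\})$ has dimension at most three. This follows from Equation 6 if $k\ge3$, and is immediate if $k=2$. Thus there is a nontrivial relation

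$$\alpha P_\emptyset+\beta P_{\{s\}}+\gamma P_{\{t\}}+\delta P_{\{s,t\}}=0.$$

Multiply this relation by the matrices of any subset of $A\setminus\{s,t\}$. Equation 5 then shows that $HZ=0$, where

$$Z=\alpha I+\beta K_s+\gamma K_t+\delta K_sK_t.$$

Suppose first that $\delta=0$. Since $P_\emptyset\ne0$, we may assume by symmetry that $\gamma\ne0$. For $v\in H$, Equation 7 gives $vK_sZ=vZK_s=0$. So $Z$ annihilates $H+HK_s=\mathbb R^k$. Hence $K_t$ is a linear combination of $I$ and $K_s$, and the two matrices commute.

Otherwise, scale the relation so that $\delta=1$. Put $B=K_s+\gamma I$, $C=K_t+\beta I$, and $\theta=\beta\gamma-\alpha$. Then $BC=Z+\theta I$, so $vBC=vCB=\theta v$ for $v\in H$. It follows that

$$(vC)BC=(vCB)C=\theta\,vC.$$

Thus $BC=\theta I$ on $H+HC=\mathbb R^k$. Symmetrically, $CB=\theta I$. Again, $K_s$ and $K_t$ commute.

*Step 4: the contradiction.* By Equation 6, $V(A)=\mathbb R^k$. Hence $P_{\{j\}}=P_\emptyset R$ for some polynomial $R$ in the commuting matrices $K_s$. For $S\subseteq A$, let $K_S$ be the product of the $K_s$ with $s\in S$. Then

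$$P_{S\cup\{j\}}=P_{\{j\}}K_S=P_\emptyset RK_S=P_\emptyset K_SR=P_SR.$$

So $W(A)$ lies in the graph of $R$ and has dimension at most $k$, contrary to Equation 4. $\square$

Let $N(n,k)$ be the least size of a $k$-suitable family. An ordering and its reverse show that $N(n,2)=2$. Spencer (1971) proved that $N(n,k)=\Theta(\log\log n)$ for each fixed $k\ge3$. Hoşten and Morris (1999) determined $N(n,3)$, which is the order dimension of the complete graph. By their result and Theorem 1, for a three-state effect, four orderings suffice for up to 12 causes, five for up to 81, and six for up to 2646.

The example in the proof has causes that do nothing. We can avoid them at the cost of one state, by adding an absorbing state of the effect that each of these causes triggers. Thus, for $k\ge3$, at least $N(n,k-1)$ orderings are needed even for tables that depend on every cause.

## 4 Orderings for the Atemporal Representation

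The atemporal representation combines the contributions of the causes with a function $f$ that is written as a nest of two-argument functions. In Heckerman and Breese (1994), the resting state $e_0$ of the effect is an identity for all of these functions. When every argument ranges over $E$, an argument in the style of Eckmann and Hilton (1962) shows that two orderings are enough.

**Proposition 1** *Let $n\ge4$ and $f:E^n\to E$. Suppose that $f$ has nested decompositions along $(1,2,\dots,n)$ and $(1,n,n-1,\dots,2)$ in which every two-argument function has $e_0$ as a two-sided identity. Then $f(x)=x_1\circ\cdots\circ x_n$ for a commutative and associative operation $\circ$.*

**Proof:** For $j\ge2$, let $\circ_j$ and $\bullet_j$ be the operations that introduce $x_j$ in the two decompositions, with the accumulated value on the left. Setting all arguments but $x_1$ and $x_j$ to $e_0$ gives $\circ_j=\bullet_j$. Setting all arguments but $x_i$ and $x_j$ to $e_0$ then gives $x\circ_jy=y\circ_ix$ for distinct $i,j\ge2$.

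The operations $\circ_3$ and $\circ_4$ are equal, since both are the opposite of $\circ_2$. They are also opposite to each other, so they are commutative. Hence all the operations equal one commutative operation $\circ$. Keeping only the first three arguments gives $(x\circ y)\circ z=(x\circ z)\circ y$. Therefore

$$(x\circ y)\circ z=(y\circ x)\circ z=(y\circ z)\circ x=x\circ(y\circ z).\qquad\square$$

One ordering is not enough. On $\{0,\dots,k-1\}$, the function $\max(x_1,x_2)+x_3+\cdots+x_n \bmod k$ has the first decomposition, with $e_0=0$, but fails the conclusion.

We now drop the identity and consider deterministic chains for a function $f:\prod_jX_j\to E$. An assignment to a set $A$ of causes leaves a *subfunction* of the remaining causes. Let $w(A)$ be the number of distinct subfunctions obtained in this way.

As is familiar from ordered decision diagrams (Wegener, 2000), $f$ has a deterministic chain along $\sigma$ if and only if $w(A)\le k$ for every prefix $A$. In one direction, the intermediate state determines the subfunction. In the other, we use the subfunctions as the intermediate states. The next theorem shows that only small sets need to be examined.

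**Theorem 2** *If $w(A)\le k$ for every set $A$ of at most $k$ causes, then $f$ has a deterministic chain along every ordering. For $k\ge3$ and $n\ge2k$, the least size $D(n,k)$ of a test set for deterministic chains satisfies*

$$\binom n{k-1}\le D(n,k)\le\binom nk,$$

*and $D(n,k)=\binom nk$ if $k\ge8$. The lower bounds hold for binary causes.*

The linear algebra in the proof is a form of rank concentration after a generic shift (Agrawal et al., 2013; Forbes et al., 2018). We apply it to indicator vectors of subfunctions, so that it controls their exact number.

**Proof:** Suppose that $m=w(A)>k$. We find $S\subseteq A$ with $|S|\le k$ and $w(S)>k$.

For an assignment $z$ to $A$, let $g(z)\in\mathbb Q^m$ be the unit vector that indexes its subfunction. Let $F$ be the field of rational functions over $\mathbb Q$ in indeterminates $\xi_{i,b}$, for $i\in A$ and $b\in X_i$. For an assignment $x$ to $S\subseteq A$, define

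$$G_S(x)=\sum_y\Big(\prod_{i\in A\setminus S}\xi_{i,y_i}\Big)\,g(x,y)\in F^m,$$

where $y$ ranges over assignments to $A\setminus S$. Let $U(S)$ be the span over $F$ of the vectors $G_S(x)$. For $i\in A\setminus S$, we have

$$G_S(x)=\sum_b\xi_{i,b}\,G_{S\cup\{i\}}(x,b),\qquad \frac{\partial G_S(x)}{\partial\xi_{i,b}}=G_{S\cup\{i\}}(x,b). \tag{8}$$

The first identity gives $U(S)\subseteq U(S\cup\{i\})$.

Suppose that equality holds for every $i\in A\setminus S$. By the second identity and the product rule, $U(S)$ is closed under $\partial/\partial\xi_{i,b}$ for all such $i$. Differentiating $G_S(x)$ once for each of these causes yields any desired $g(x,y)$. Hence $U(S)=F^m$.

Thus, whenever $\dim U(S)\le k$, adding some cause to $S$ raises the dimension. Since $\dim U(\emptyset)=1$, we reach a set $S$ with $|S|\le k$ and $\dim U(S)>k$. Two assignments to $S$ that leave the same subfunction of $f$ give the same vector $G_S$. Therefore $w(S)\ge\dim U(S)>k$, which proves the first assertion.

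For the upper bound, recall that the subsets of $\{1,\dots,n\}$ can be partitioned into nested sequences, each running through the consecutive sizes $i,i+1,\dots,n-i$ for some $i$ (de Bruijn et al., 1951). Since $n\ge2k$, every sequence that contains a set of size at most $k$ contains exactly one set of size $k$. Extend each of these $\binom nk$ sequences to an ordering. Every set of at most $k$ causes is then a prefix of one of the orderings, so they form a test set.

For the lower bounds, we construct a function for which a prescribed set $A$ is the only set with $w(A)>k$. A test set must then contain an ordering with prefix $A$. An ordering has only one prefix of each size, so at least $\binom n{|A|}$ orderings are needed.

Let the causes be binary, let $B$ be the complement of $A$, and let $E=\{\bot,0,\dots,k-2\}$. Given functions $f_0$ and $f_1$ of the causes in $A$, put

$$f=\begin{cases}f_0&\text{if all of $B$ is off,}\\ f_1&\text{if all of $B$ is on,}\\ \bot&\text{otherwise.}\end{cases} \tag{9}$$

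Then $w(A)$ is the number of values taken by the pair $(f_0,f_1)$. Once any cause in $B$ is assigned, at most one member of the pair still matters.

*The case $k\ge8$ and $|A|=k$.* Let $q$ be the largest odd integer not exceeding $k-3$. Then $2q\ge k+1$: for $k=8$ we have $q=5$, and for $k\ge9$ we have $2q\ge2k-8$. Let $s$ be the number of causes in $A$ that are on, and put $f_0=s\bmod2$ and $f_1=s\bmod q$. The pair determines $s\in\{0,\dots,k\}$, so $w(A)=k+1$.

If $S\subsetneq A$, then $w(S)\le|S|+1\le k$. If $S$ meets $B$, we classify assignments according to whether $S\cap B$ is all off, all on, or mixed. The three classes leave at most $2$, $q$, and $1$ subfunctions, so $w(S)\le q+3\le k$.

*The case $k\ge3$ and $|A|=k-1$.* Rename the causes so that $A=\{1,\dots,k-1\}$. Let $h$ be the largest $i\le k-2$ such that cause $i$ is on, with $h=0$ if there is none. Let $z\in\{0,1\}$ indicate whether cause $k-1$ is on, and let $\mu=\max(h,(k-3)z)$. Put $f_0=\mu$, except that $f_0=\bot$ when $\mu=k-2$. Put $f_1=0$ if $z=0$, and $f_1=\bot$ if $z=1$. The pair $(\mu,z)$ takes $k-1$ values with $z=0$ and two values with $z=1$, so $w(A)=k+1$.

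A partial assignment to $A$ matters only through the pair $(\mu,z)$ computed with the unassigned causes off. Omitting a cause $i\le k-2$ excludes the pair $(i,0)$, and omitting cause $k-1$ excludes $z=1$. Hence $w(S)\le k$ for $S\subsetneq A$. Finally, let $S$ meet $B$. Apart from the constant $\bot$, there are at most $k-2$ subfunctions with $S\cap B$ all off, at most one with $S\cap B$ all on, and none with $S\cap B$ mixed. Hence $w(S)\le k$. $\square$

## 5 Orderings for Hidden Chains

Finally, we allow intermediate nodes that are both hidden and probabilistic. Here the requirement of $n!$ orderings cannot be weakened at all.

**Theorem 3** *Let $k\ge3$ and $n\ge2$. For every ordering, there is a strictly positive table with $k+1$ states per cause that has a hidden chain along every ordering except that one. Hence the only test set for hidden chains is the set of all $n!$ orderings. If we consider only binary causes and $n\ge k+1$, a test set must still contain at least $(n-k+1)!$ orderings.*

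The construction rests on the following observation. In a table, probabilities must be at most one for each fixed configuration of the causes. In a chain, they must remain so even if each cause is set after looking at the current intermediate state. The advantage gained by looking is an adaptivity gap, in the language of Dean et al. (2008), and it depends on the ordering. We arrange for it to be largest in exactly one ordering. The proof uses two standard devices: rescaling by a value function, as in Doob's $h$-transform, and fixing a nonnegative factorization by its zeros (compare Donoho and Stodden, 2003).

**Proof:** By renaming the causes, we may take the exceptional ordering to be $\iota=(1,\dots,n)$.

*The table.* Let $d=k-1$ and $E=\{0,1,\dots,d\}$. Let $u_1,\dots,u_d$ be the unit row vectors of $\mathbb R^d$. For $2\le r\le d$, let $N_r$ be the $d\times d$ matrix with a $1$ in position $(1,r)$ and zeros elsewhere. Put

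$$\rho=1-\frac1{2n},\qquad b_j=2n+1-j,\qquad R_j=\rho I+b_jN_2.$$

Identify the $k+1$ states of cause $j$ with the matrices in

$$X_j=\{I,\;0,\;N_2,\dots,N_d,\;R_j\}.$$

Every product $N_rN_{r'}$ is zero, so all of these matrices commute. For a configuration $c$, let $x(c)=u_1c_1\cdots c_n$. The table gives the effects $1,\dots,d$ the probabilities $\varepsilon x(c)$, and gives effect $0$ the remainder. We choose $\varepsilon>0$ next.

*The value of an ordering.* Given $\sigma$, define column vectors $v_n,\dots,v_0$ by

$$v_n=(1,\dots,1)^{\mathsf T},\qquad v_{t-1}(r)=\max_{M\in X_{\sigma t}}(Mv_t)(r). \tag{10}$$

Let $\operatorname{val}(\sigma)=v_0(1)$. All entries of these vectors are at least $1$. For $r\ge2$ we have $v_t(r)=1$, and

$$v_{t-1}(1)=\max\{v_t(1),\;\rho v_t(1)+b_{\sigma t}\}.$$

For $t\ge1$, it follows that $v_t(1)\le1+2n(n-t)\le2n^2$. Hence $(1-\rho)v_t(1)\le n<b_{\sigma t}$, and the second term always attains the maximum. We obtain

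$$\operatorname{val}(\sigma)=\rho^n+\sum_{t=1}^n\rho^{\,t-1}b_{\sigma t}. \tag{11}$$

Both $\rho^{t-1}$ and $b_t$ strictly decrease with $t$, so exchanging an adjacent inverted pair strictly increases this sum. Thus $\iota$ is its unique maximizer. Choose

$$\varepsilon=\frac1{\max_{\sigma\ne\iota}\operatorname{val}(\sigma)}.$$

Then $\varepsilon\operatorname{val}(\sigma)\le1$ for $\sigma\ne\iota$, whereas $\varepsilon\operatorname{val}(\iota)>1$. For the ordering under discussion, we write $x_t=u_1c_{\sigma1}\cdots c_{\sigma t}$.

*A chain along each $\sigma\ne\iota$.* Start in state $1$ with probability $\varepsilon v_0(1)$, and otherwise in state $0$. State $0$ is absorbing. If cause $\sigma t$ is in state $M$, move from $r\ge1$ to $r'\ge1$ with probability

$$\frac{M(r,r')\,v_t(r')}{v_{t-1}(r)},$$

and move to $0$ with the remaining probability. This remainder is nonnegative by Equation 10. By induction, state $r\ge1$ has probability $\varepsilon x_t(r)v_t(r)$ after $t$ steps. For $t=n$, this is the required probability. The construction also shows that our table consists of probability distributions.

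*No chain along $\iota$.* Suppose that there is one. Let $q_t$ be the distribution of its state after $t$ steps, which depends on $c_1,\dots,c_t$. For a state $h$ at step $t$, let $y_t(h)\in\mathbb R_{\ge0}^d$ list the probabilities of the final effects $1,\dots,d$, starting from $h$ with all later causes in state $I$. Then

$$\sum_hq_t(h)\,y_t(h)=\varepsilon x_t. \tag{12}$$

For every $t\ge1$, the vector $x_t$ takes each of the values $0,u_1,\dots,u_d$. By nonnegativity, some state has $y_t(h)=0$, and for each $r$ some state has $y_t(h)$ equal to a positive multiple of $u_r$. These are $d+1=k$ distinct states, so there are no others.

We may therefore relabel the states at each step $t\ge1$ so that $y_t(0)=0$ and $y_t(r)=u_r/\lambda_t(r)$, where $\lambda_t$ is a positive column vector. Equation 12 becomes

$$q_t(r)=\varepsilon\,x_t(r)\,\lambda_t(r)\qquad(1\le r\le d). \tag{13}$$

The last state of the chain is the effect itself, so $\lambda_n=v_n$.

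Let $t\ge2$. If $x_{t-1}=0$, then $x_t=0$, and both $q_{t-1}$ and $q_t$ are concentrated on state $0$. Hence state $0$ leads to state $0$ for every state of cause $t$. For every configuration, then, the total probability of the states $1,\dots,d$ cannot increase at step $t$. Apply this fact with $x_{t-1}=u_r$ and $c_t=M$. Equation 13 gives

$$(M\lambda_t)(r)\le\lambda_{t-1}(r)\qquad\text{for all }M\in X_t.$$

Backward induction with Equation 10 now gives $\lambda_t\ge v_t$ for all $t\ge1$. At the first step, the total probability of the states $1,\dots,d$ is at most one. So $\varepsilon(M\lambda_1)(1)\le1$ for all $M\in X_1$, and therefore $\varepsilon\operatorname{val}(\iota)\le1$. This is a contradiction.

*Strict positivity.* The tables that have a chain along $\iota$ form a continuous image of a compact parameter set, and hence a closed set. Modify our table by replacing the effect with a uniformly random state with probability $\eta>0$. For small $\eta$, the new table is still outside that closed set. It retains a chain along every other ordering, because the added noise can be absorbed into the matrices of the last cause.

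*Binary causes.* Give the first $d$ causes the state sets

$$\{I,0\},\ \{I,N_2\},\ \dots,\ \{I,N_d\},$$

and give each cause $j>d$ the state set $\{I,R_j\}$. Wherever the first $d$ causes occur, they leave the vector in Equation 10 unchanged. Thus $\operatorname{val}(\sigma)$ depends only on the order that $\sigma$ induces on the other $n-d\ge2$ causes. As in Equation 11, it is largest exactly when that order is increasing. Let $1/\varepsilon$ be the second largest value. The construction above gives a chain whenever the induced order is not increasing.

Suppose that there is a chain along $\iota$. For $t\ge d$, the vector $x_t$ again takes all the values $0,u_1,\dots,u_d$. The preceding argument gives Equation 13 for $t\ge d$, and gives $\lambda_d\ge v_d$. Taking $x_d=u_1$, we find

$$1\ge q_d(1)=\varepsilon\lambda_d(1)\ge\varepsilon v_d(1)=\varepsilon\operatorname{val}(\iota)>1,$$

a contradiction. A test set must therefore contain an ordering that lists the causes $d+1,\dots,n$ in increasing order. By renaming these causes, we see that it must induce each of their $(n-k+1)!$ orders. $\square$

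## 6 Consequences for Assessment and Inference

Table 1 collects the results.

| Kind of chain | Restrictions | Least size of a test set |
| --- | --- | --- |
| Nested functions on $E$ with a common identity | $n\ge4$ | $2$ |
| Temporal | $2\le k\le n$ | $N(n,k)$, which is $\Theta(\log\log n)$ for fixed $k\ge3$ |
| Deterministic | $3\le k\le7$, $n\ge2k$ | between $\binom n{k-1}$ and $\binom nk$ |
| Deterministic | $k\ge8$, $n\ge2k$ | $\binom nk$ |
| Hidden | $k\ge3$, $n\ge2$ | $n!$ |

Table 1: The number of orderings needed to guarantee an exact $k$-state chain along every ordering.

Heckerman (1993) favored the temporal form because an expert can assess it in terms of observable variables. Theorem 1 gives it a second advantage: if the expert accepts the networks for one small suitable family, then all other orderings are justified. The theorem counts networks, rather than the individual assertions within them. Lemma 1 addresses those assertions. Once one temporal network is accepted, any failure of another ordering is visible among some $k+1$ causes, with the rest in their distinguished states.

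For inference, Theorem 3 shows that rearranging a hidden chain without enlarging its nodes needs a separate justification. For $n\ge3$, each prefix of the exceptional ordering is also a prefix of an ordering that has a chain. Hence no criterion that accepts or rejects the prefix sets one at a time can characterize hidden chains. This applies in particular to bounds on the rank or nonnegative rank of the table across each prefix.

## 7 Conclusions

We have determined how far the requirement of all $n!$ orderings can be reduced for several forms of causal independence. For a fixed number $k\ge3$ of states, it falls to $\Theta(\log\log n)$ orderings for temporal chains and to polynomially many for deterministic chains. For hidden chains, it cannot be reduced.

We have not determined $D(n,k)$ exactly for $3\le k\le7$, nor the exact number for hidden chains with binary causes. Our lower bounds also leave open how many orderings are needed if the untested orderings may use additional states or represent the table only approximately.
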